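# A Non-Asymptotic Theory of Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can the learning curve of a single data distribution look like? PAC theory bounds the curve one sample size at a time, and lets the distribution change from one sample size to the next. The theory of universal learning fixes the distribution, but describes only the tail of the curve, which may begin arbitrarily late. We give a theory of the whole curve in which all constants are absolute.

We first show that every concept class has a learner whose curve, on every realizable distribution and at every sample size, is bounded by a sum of exponentials. The number of terms of each size is governed by the depths of trees of shattered sets. We then determine which sequences of peaks of the normalized curve $n\mapsto n\cdot\mathrm{error}(n)$ are unavoidable. For an arbitrary set of such sequences, finite or infinite, either a tree forces one of them on every learner, or a single learner avoids all of them up to an absolute factor. The VC bound, the trichotomy of universal rates and its refinement by the VCL dimension follow as special cases.

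With noisy labels the answer is different. For empirical risk minimization over a class of VC dimension $d$, the peaks of $\sqrt n$ times the excess risk, added over all dyadic scales, total $O(\sqrt d)$. This is optimal among all learners.

## 1 Introduction

A learning curve records how the error of an algorithm falls as it receives more data from one source. There are two general theories of such curves. The PAC theory gives the optimal bound $\mathrm{vc}(\mathcal H)/n$ (Vapnik and Chervonenkis, 1974; Haussler, Littlestone and Warmuth, 1994), but does not say whether one distribution can meet this bound twice. The universal theory of Bousquet, Hanneke, Moran, van Handel and Yehudayoff (2021) fixes the distribution, and shows that the optimal rate is exponential, linear or arbitrarily slow.

The price of fixing the distribution is that the constants depend on it in an uncontrolled way. For example, every finite class has an exponential rate, and so does every model stored in finite precision. For these classes, everything of interest happens before the universal theory begins to apply. The purpose of this paper is to describe that part of the curve together with its tail.

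### 1.1 The basic learning problem

Let $\mathcal X$ be a Polish space and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty. We make the usual measurability assumption that $\mathcal H=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$, with $\Theta$ Polish and $\mathsf h$ Borel.

The examples $Z_i=(X_i,Y_i)$ are drawn independently from a distribution $P$ on $\mathcal X\times\{0,1\}$. We write $\mathrm{er}(h)=P\{h(x)\ne y\}$, and call $P$ **realizable** if $\inf_{h\in\mathcal H}\mathrm{er}(h)=0$. A **learner** is a universally measurable, possibly randomized, rule that turns $Z_1,\dots,Z_n$ into a classifier $\hat h_n$. Its **learning curve** on $P$ is
$$e(n)=\mathbf E\,\mathrm{er}(\hat h_{n-1}),\qquad n\ge1,$$
the probability of a mistake on the $n$th example.

### 1.2 Steps and peaks

Suppose $P$ gives mass $1/m$ to each of $d$ points whose labels can be learned only by seeing them. These points contribute about $(d/2m)e^{-n/m}$ to the curve. We call this a *step* of size $d$ at time $m$. In the normalized curve $n\,e(n)$ it appears as a single peak, of height proportional to $d$, near $n=m$.

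The PAC lower bound consists of one step. A universal lower bound consists of infinitely many. This suggests the following question.

> **Question.** *Given a class $\mathcal H$, which sequences of peaks can a single distribution force on every learner?*

### 1.3 Main results

The answer is given by a variant of the VCL trees of Bousquet et al. (2021), in which the nodes may have any sizes.

**Definition 1.1.** A **tree for $\mathcal H$** is a finite or infinite rooted tree with the following properties. Each internal node carries a tuple $x\in\mathcal X^d$, for some $d\ge1$ called its **width**, and has one child for each labeling $y\in\{0,1\}^d$. The labeled points on any finite path from the root are consistent with some $h\in\mathcal H$.

A **branch** is a maximal path from the root, and its **profile** is the sequence of widths along it. Let $\Lambda_d$ be the supremum of those $t$ for which some tree has the profile $(d,\dots,d)$, of length $t$, on all branches. An **infinite tree of width $d$** has the profile $(d,d,\dots)$ on all branches.

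Thus $\Lambda_1$ is the Littlestone dimension, and $\Lambda_d\ge1$ exactly when $d\le\mathrm{vc}(\mathcal H)$. Discarding points shows that $\Lambda_d$ is nonincreasing in $d$. Cutting each node in two shows that $\Lambda_{2d}\le\Lambda_d/2$.

Our first main result bounds every learning curve by a sum of steps.

**Theorem 1.2.** *Every class $\mathcal H$ has a learner with the following property. For every realizable $P$ there are integers $0\le d_j\le 2^j$ such that*
$$e(n)\le16\sum_{j\ge0}\frac{d_j}{2^j}\exp\Big(-\frac{n}{6\cdot2^j}\Big)\qquad\text{for all }n\ge1.$$
*For every $d\ge1$, the number of $j$ with $d_j\ge d$ is at most $2\Lambda_d$. This number is finite whenever $\mathcal H$ has no infinite tree of width $d$.*

The distribution chooses when the steps occur, while the class limits their number and sizes. The count is optimal: a tree of width $d$ and depth $t$ forces $t$ peaks of height $d/11$ on every learner, as far apart as we wish (Proposition 4.1).

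Three known bounds can be read off, now for one and the same learner.

- All $d_j$ are at most $\mathrm{vc}(\mathcal H)$, so $e(n)=O(\mathrm{vc}(\mathcal H)/n)$.
- If there is no infinite Littlestone tree, the sum is finite and the rate is exponential.
- If $v$ is the largest width of an infinite tree, then $e(n)\le O(v/n)+C_Pe^{-c_Pn}$.

Theorem 1.2 counts the peaks of each height separately. Our second main result determines all the constraints on their heights and order.

**Definition 1.3.** A **profile** is a nonempty finite or infinite sequence of positive integers. A sequence $v$ **dominates** $u$, written $u\preceq v$, if there are $j_1<j_2<\cdots$ with $u_i\le v_{j_i}$ for all $i$. A tree **forces** a set $\mathcal U$ of profiles if the profile of each of its branches dominates a member of $\mathcal U$.

For $a>0$, a curve **has peaks $au$** if there are sample sizes $n_1,n_2,\dots$ with $n_{i+1}\ge2n_i$ and $e(n_i)\ge au_i/n_i$ for all $i$.

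**Theorem 1.4.** *There is an absolute constant $C$ such that the following hold for every class $\mathcal H$ and every set $\mathcal U$ of profiles.*

- *If some tree for $\mathcal H$ forces $\mathcal U$, then every learner has a realizable distribution on which its curve has peaks $u/11$ for some $u\in\mathcal U$.*
- *If no tree for $\mathcal H$ forces $\mathcal U$, then there is a learner whose curve has peaks $Cu$ for no realizable distribution and no $u\in\mathcal U$.*

No regularity is required of $\mathcal U$. The singletons $\{(d)\}$ and $\{(d,d,\dots)\}$ correspond to the VC dimension and the VCL dimension. The singleton $\{(1,2,3,\dots)\}$ corresponds to the boundary between linear and arbitrarily slow rates (Remark 6.4). Each other choice of $\mathcal U$ is a question about learning curves that is settled in the same way.

We can also find the minimax value of every symmetric norm of the curve. Let $\|\cdot\|$ be a norm on finitely supported sequences that is invariant under permutations and sign changes. Extend it to infinite sequences by taking the supremum over initial segments. Put $a_k=\max\{n\,e(n):2^k\le n<2^{k+1}\}$.

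**Theorem 1.5.** *Let $V$ be the supremum, over trees for $\mathcal H$, of the infimum of the norms of the profiles of their branches. Then*
$$\frac V{11}\le\inf_{\text{learners}}\ \sup_{P\text{ realizable}}\|(a_0,a_1,\dots)\|\le16V.$$

For the $\ell^\infty$ norm, $V$ is the VC dimension. For the $\ell^1$ norm, it is the Littlestone dimension. The two classical dimensions are therefore the extreme norms of the same curve.

Finally, we drop realizability and consider the excess risk $\mathcal E(n)=\mathbf E\,\mathrm{er}(\hat h_n)-\inf_{h\in\mathcal H}\mathrm{er}(h)$. Here the two extremes coincide.

**Theorem 1.6.** *Let $1\le d=\mathrm{vc}(\mathcal H)<\infty$.*

*(a) There is an absolute constant $C$ such that, for every empirical risk minimizer and every distribution $P$,*
$$\sum_{k\ge0}\ \max_{2^k\le n<2^{k+1}}\sqrt n\,\mathcal E(n)\le C\sqrt d.$$

*(b) Let $d_1,\dots,d_t$ be positive integers with sum at most $d$, and let $n_1\ge d$ and $n_{i+1}\ge4d_{i+1}n_i$. Every learner has a distribution on which $\sqrt{n_i}\,\mathcal E(n_i)\ge d_i/(20\sqrt d)$ for all $i$.*

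The classical bound says that each term in (a) is $O(\sqrt d)$. In fact all the terms share one budget of this size, and (b) shows how freely a distribution can divide it. In particular, a fixed distribution can hold empirical risk minimization at the minimax rate $\sqrt{d/n}$ on only boundedly many dyadic scales.

**Remark 1.7.** Theorem 1.4 does not determine how closely peaks can be packed. The lower bound places a peak of height $d$ at least a factor $4d$ after its predecessor, while the upper bound counts peaks that are a factor $2$ apart. The constant $C$ in that theorem is large, and we make no claim of computational efficiency.

### 1.4 Technical overview

As in Bousquet et al. (2021), the absence of a tree lets the learner name label patterns whose appearance in the data would be progress in a game. The one-inclusion graph then turns absent patterns into predictions. We use a version of this step that adapts to the shortest absent pattern (Lemma 3.4).

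For Theorem 1.2, progress is measured by an ordinal rank of the sample. Adding examples can only lower the rank. Consequently the rank is unlikely to change except near the sample sizes at which its *median* changes. These deterministic sample sizes are the times of the steps.

Theorem 1.4 is harder. If we play the game along the data, we obtain a random profile that avoids $\mathcal U$. The learning curve is controlled by the average of these profiles, and the average need not avoid $\mathcal U$. This suffices for norms, but not in general. Our learner instead estimates its own performance at all earlier scales, and replays the game against the estimate. The estimates are quantiles, taken at levels that drift slowly upward. The drift traps each random estimate between two deterministic profiles. A separate device ensures that the resulting finite plays can be replaced by a single infinite one.

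For Theorem 1.6, we bound the excess risk by an increment of one monotone function of a Gaussian process. The increments telescope.

### 1.5 Related work

**Universal rates.** Schuurmans (1997) and Antos and Lugosi (1998) studied the tails of learning curves for particular classes. The general trichotomy, the games, the ordinal dimensions and their measurability are due to Bousquet et al. (2021). The closest later work is that of Bousquet, Hanneke, Moran, Shafer and Tolstikhin (2023). They introduced trees of constant width in this setting and proved the bound $O(v/n)+C_Pe^{-c_Pn}$, with a matching lower bound for infinitely many $n$. Their constants $C_P,c_P$ are unrestricted. Haussler, Kearns, Seung and Tishby (1996) bound whole curves of finite classes in terms of the errors of the individual hypotheses. Høgsgaard, Rebeschini and Wegel (2026) study when one regression algorithm can be both minimax and universally optimal.

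**Finite trees.** The case of width one is due to Littlestone (1988). The numbers $\Lambda_d$ occur in model theory as op-ranks (Guingona and Hill, 2015; Chase and Freitag, 2022). Aberlé, Quinn and Saday (2026) use finite trees of shattered sets to count mistakes when the distribution may shift a bounded number of times.

**Noisy labels.** The uniform rate $\sqrt{d/n}$ is due to Vapnik and Chervonenkis (1974) and Talagrand (1994). Hanneke and Xu (2025) proved that empirical risk minimization has rate $o(n^{-1/2})$ on each fixed distribution, and Hanneke and Moran (2026) classified the optimal agnostic universal rates. Theorem 1.6(a) implies both the uniform bound and the $o(n^{-1/2})$ bound for VC classes.

## 2 Examples

**Example 2.1 (Finite precision).** Distinct leaves of a tree are consistent with disjoint sets of concepts, so $\Lambda_d\le(\log_2|\mathcal H|)/d$. For a model with $W$ parameters of $b$ bits each, Theorem 1.2 allows at most $2b$ steps of size $W$ or more, whatever the distribution.

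**Example 2.2 (Same dimensions, different curves).** Let $\mathcal X$ consist of $m$ disjoint chains, the $i$th with $2^{b_i}-1$ points. A concept chooses a threshold on each chain. Then
$$\Lambda_d\ge t\iff td\le\sum_i\min(t,b_i).$$
Indeed, a node contains at most one point of each chain. Along the branch that always keeps the smaller set of thresholds, chain $i$ is used at most $b_i$ times. Conversely, write a list containing chain $i$ in $\min(t,b_i)$ consecutive places, deal the list cyclically to the $t$ levels, and bisect.

Compare the choice $b_1=\dots=b_m=m$ with the choice $b_1=m^2-m+1$, $b_2=\dots=b_m=1$. Both classes have VC dimension $m$, Littlestone dimension $m^2$ and an exponential universal rate. The first forces $m$ peaks of height $m/11$. The second can be learned with only $O(m/d)$ steps of size at least $d$, for every $d\ge2$.

**Example 2.3 (Order matters).** Take a tree with distinct points, all of whose branches have profile $(1,\dots,1,m)$, with $t$ ones and $m\ge2$. Let $\mathcal H$ have one concept for each branch, which follows the labels on the branch and vanishes elsewhere. This class forces $t$ low peaks followed by a high one.

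However large $t$ is, no tree forces $(2,1,\dots,1)$ with $m$ ones. A shattered pair must lie in a bottom node of the original tree. So, in any tree for $\mathcal H$, follow a branch to its first node of width at least two, if there is one, and label that node with ones. At most $2^{m-2}$ concepts remain. Always moving to the child with the fewest concepts then ends the branch within $m-2$ further nodes.

## 3 The adversarial setting

A **sample** is a finite sequence of labeled points. It is **realizable** if it is consistent with some $h\in\mathcal H$. Realizable samples form an analytic set. A sample of size $n$ from a realizable $P$ is almost surely realizable, since it is consistent with $h$ with probability at least $1-n\,\mathrm{er}(h)$.

We write $\mathbb D=\{1,2,4,\dots\}$. The results quoted from the literature are collected in Appendix A.

### 3.1 Ranks

The following is the ordinal Littlestone dimension of Bousquet et al. (2021), for tuples in place of points.

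**Lemma 3.1.** *Suppose $\mathcal H$ has no infinite tree of width $d$. There is a universally measurable function $r_d$ on samples, whose values are $-1$ or countable ordinals, such that:*

*(a) $r_d(S)\ge0$ if and only if $S$ is realizable, and $r_d(\varnothing)=\Lambda_d$ if $\Lambda_d<\infty$;*

*(b) $r_d(S')\le r_d(S)$ if every example of $S$ appears in $S'$;*

*(c) if $S$ is realizable and $x\in\mathcal X^d$, then $r_d(S,(x,y))<r_d(S)$ for some $y\in\{0,1\}^d$.*

**Proof.** Let $A^0$ be the set of realizable samples. For an ordinal $\kappa>0$, put $S$ in $A^\kappa$ if, for every $\lambda<\kappa$, there is $x\in\mathcal X^d$ with $(S,(x,y))\in A^\lambda$ for all $y$. These sets decrease, and at a limit ordinal $A^\kappa$ is the intersection of its predecessors. Let $r_d(S)$ be the largest $\kappa$ with $S\in A^\kappa$, or $-1$ if $S\notin A^0$.

Then $r_d(\varnothing)$ is the value of the game in which an adversary presents $d$-tuples, and a learner labels them and wins on reaching a sample that is not realizable. A winning strategy for the adversary would be an infinite tree of width $d$. By Fact A.1, $r_d(\varnothing)$ is therefore a countable ordinal.

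By induction on $\kappa$, if $S'\in A^\kappa$ and every example of $S$ appears in $S'$, then $S\in A^\kappa$. This gives (b), and shows that $r_d$ is well defined and at most $r_d(\varnothing)$. The same induction shows that $A^\kappa$ is analytic for countable $\kappa$, which gives measurability. Parts (a) and (c) follow from the definition. ∎

### 3.2 Avoiding a set of profiles

Arbitrary sets of profiles are manageable because they are finitely generated.

**Lemma 3.2.** *Every set $\mathcal U$ of profiles has a finite subset $\mathcal U_0$ such that each member of $\mathcal U$ dominates a member of $\mathcal U_0$.*

**Proof.** An unbounded profile dominates every profile, so we may assume that all members of $\mathcal U$ are bounded. Encode a finite profile $u$ by $(u,0)$. Encode an infinite one by $(u',d)$, where $d=\limsup_i u_i$ and $u'$ is the initial segment ending at the last entry larger than $d$.

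Suppose $u$ and $v$ have codes $(u',d)$ and $(v',d')$, with $u'\preceq v'$ and $d\le d'$. Then $u\preceq v$: if $u$ is infinite, its remaining entries are at most $d'$, which occurs infinitely often in $v$. Now apply Fact A.2 to the set of codes. ∎

A **move** of width $d$ is a labeled tuple $(x,y)\in\mathcal X^d\times\{0,1\}^d$. A **strategy** $\sigma$ is a universally measurable rule that assigns a labeling $\sigma(\pi,x)$ to each finite sequence of moves $\pi$ and each tuple $x$. A **play** of $\sigma$ is a finite or infinite sequence of moves in which every labeling is the one prescribed by $\sigma$. Its profile is its sequence of widths. A play is realizable if all its finite initial segments are.

**Lemma 3.3.** *If no tree forces $\mathcal U$, there is a strategy none of whose realizable plays has a profile that dominates a member of $\mathcal U$.*

**Proof.** By Lemma 3.2 we may take $\mathcal U$ finite. Place a pointer at the first entry of each $u\in\mathcal U$. A move of width $d$ advances by one place every pointer whose current entry is at most $d$. Call the move *idle* if it advances no pointer. A sequence of widths dominates $u$ if and only if the pointer of $u$ runs off the end of $u$ or advances infinitely often.

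Consider the game in which the adversary presents tuples of any length and the learner labels them. Formally the learner plays finite binary strings, which are truncated or padded with zeros. The learner wins if there is a round $t$ such that no pointer has run off before round $t$, and either move $t$ is idle or the first $t$ moves are not realizable. This condition is coanalytic and is witnessed by an initial segment, so Fact A.1 applies.

Suppose the adversary has a winning strategy. Follow it against all replies, stopping after any round in which a pointer runs off. This gives a tree for $\mathcal H$. On an infinite branch no move is idle, so one of the finitely many pointers advances infinitely often. Thus the tree forces $\mathcal U$, contrary to assumption.

So the learner has a universally measurable winning strategy $\sigma_1$. Let $\sigma$ answer idle moves with zeros, and answer other moves as $\sigma_1$ would if the idle moves had not occurred. After a pointer has run off, let it answer with zeros.

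Suppose a realizable play of $\sigma$ dominates a member of $\mathcal U$. Delete its idle moves, and stop it if a pointer runs off. The result is a play of $\sigma_1$ that is infinite or ends with a pointer running off, and in which the learner's winning condition is never met. This is a contradiction. ∎

### 3.3 From absent patterns to predictions

A **pattern system** is a family $g$ of universally measurable maps $g_d:\mathcal X^d\to\{0,1\}^d$, $d\in\mathbb D$. We say that $d$ **occurs** in a sample if there are distinct indices $i_1,\dots,i_d$ with
$$g_d(x_{i_1},\dots,x_{i_d})=(y_{i_1},\dots,y_{i_d}).$$
Let $D(S)$ be the least $d\in\mathbb D$ that does not occur in $S$. It does not depend on the order of $S$.

**Lemma 3.4.** *There is a rule that turns a pattern system $g$ and examples $Z_1,\dots,Z_{m-1}$ into a classifier $f$ such that, for every $P$ and every $d\in\mathbb D$,*
$$\text{(a)}\quad\mathbf E\,\mathrm{er}(f)\le\frac2m\,\mathbf E\big[D(Z_1,\dots,Z_m)-1\big],\qquad\text{(b)}\quad\mathbf E\big[\mathrm{er}(f)\,\mathbf 1_{D(Z_1,\dots,Z_{m-1})\le d}\big]\le\frac{2d}m.$$

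**Proof.** Fix $x\in\mathcal X^m$, and write $D(y)$ for the value of $D$ on $x$ labeled by $y$. We orient the edges of the cube $\{0,1\}^m$.

The set $F_d=\{y:D(y)=d\}$ misses a pattern on any $d$ coordinates, so its VC dimension is at most $d-1$. By Fact A.3, the edges inside $F_d$ can be oriented with out-degrees at most $d-1$. Orient every other edge toward the endpoint with the smaller value of $D$.

Let $y\in F_d$, let $c\in\mathbb D$ with $c<d$, and fix an occurrence of $c$ in $y$. An edge from $y$ to $F_c$ must flip one of the $c$ coordinates of that occurrence. These values of $c$ sum to $d-1$. Hence every $y$ has out-degree at most $2(D(y)-1)$.

The rule inserts the test point among the training points at a uniformly random position. The known labels specify an edge of the cube, and the rule predicts according to the head of that edge. It errs exactly when the edge leaves the true labeling $y$. The reordered sample is i.i.d. and independent of the position, which gives (a).

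For (b), if $D(y)\le d$, then fewer than $2d$ positions give a mistake. If $D(y)>d$, fix an occurrence of each $c\le d$. Deleting a coordinate can bring $D$ down to $d$ or less only if it belongs to one of these occurrences. Again there are fewer than $2d$ such positions. ∎

The orientation can be chosen as a function of the finite table $(D(y))_y$. The rule is therefore universally measurable, also when $g$ is computed from other data.

## 4 Trees force peaks

The following proposition proves the lower bounds in Theorems 1.4 and 1.5. As in Bousquet et al. (2021), the distribution lives on a branch. We choose the branch greedily, so that every node produces a peak.

**Proposition 4.1.** *Fix a learner and a tree for $\mathcal H$ with at least one internal node. There are a branch, with profile $(d_1,d_2,\dots)$, and a realizable $P$ such that*
$$e(n_j)\ge\frac{d_j}{11n_j}\quad\text{for all }j,\qquad\text{where }n_1=d_1\text{ and }n_{j+1}=4d_{j+1}n_j.$$
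*The same holds if each $n_{j+1}$ is any larger integer determined by the path to the $(j+1)$st node.*

**Proof.** Each labeled point in the $j$th node of the branch will have weight $1/n_j$. Suppose we have reached the $j$th node $(x_1,\dots,x_{d_j})$. For a labeling $y$ and an index $i$, let $Q_{y,i}$ be the normalized weight on the points of the earlier nodes and the points $(x_{i'},y_{i'})$ with $i'\ne i$. Let $p(y,i)$ be the probability that the learner, given $n_j-1$ draws from $Q_{y,i}$, does not predict $y_i$ at $x_i$. If $n_j=1$, no draws are needed.

Since $Q_{y,i}$ does not depend on $y_i$, the average of $p(y,i)$ over $y$ is $1/2$. Choose $y$ with $\sum_ip(y,i)\ge d_j/2$, and move to that child.

The total weight beyond the $j$th node is at most $\sum_{l\ge j}1/(4n_l)\le1/(3n_j)$. So the weight of the whole branch lies in $[1,4/3]$. Let $P$ be its normalization. It is realizable because every initial segment of the branch is.

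Put $n=n_j$. The test point is the $i$th point of the $j$th node with probability at least $3/(4n)$. For $n\ge2$, the training set avoids this point and all later nodes with probability at least
$$\Big(1-\frac4{3n}\Big)^{n-1}=\Big(1-\frac1n\Big)^{n-1}\Big(1-\frac1{3(n-1)}\Big)^{n-1}\ge\frac2{3\mathrm e},$$
and for $n=1$ it does so surely. Given this event, the training set is an i.i.d. sample from $Q_{y,i}$. Summing over $i$ gives $e(n)\ge d_j/(4\mathrm e\,n)\ge d_j/(11n)$. ∎

## 5 Sums of exponentials

In this section we prove Theorem 1.2. Divide the indices into the blocks $I_0=\{1\}$ and $I_k=(2^{k-1},2^k]$ for $k\ge1$. To predict at a time $n\in[2^k,2^{k+1})$, the learner keeps only $Z_1,\dots,Z_{2^k-1}$, so we may regard the test point as $Z_{2^k}$. It computes a pattern system from the sample $S$ preceding $I_k$, and applies Lemma 3.4 to the block $I_k$. If $D_k$ is the value of $D$ on that block, then
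$$e(n)\le2^{2-k}\,\mathbf E[D_k-1].\tag{1}$$

Let $d^*$ be the least $d\in\mathbb D$ for which there is no infinite tree of width $d$, or $\infty$ if there is no such $d$. For $d\ge d^*$, let $g_d(x)$ be the first $y$ with $r_d(S,(x,y))<r_d(S)$. If $d<d^*$ or $S$ is not realizable, let $g_d=0$. This defines the learner.

Fix a realizable $P$, and put $p_d(k)=\mathbf P\{D_k>d\}$. This is nonincreasing in $d$ and vanishes for $d>2^k$. As $D_k-1$ is the sum of the $d\in\mathbb D$ below $D_k$, inequality (1) becomes
$$e(n)\le2^{2-k}\sum_{d\in\mathbb D,\ d\le2^k}d\,p_d(k).\tag{2}$$

### 5.1 The median rank

Fix $d\in\mathbb D$ with $d\ge d^*$. Let $R_k=r_d(Z_1,\dots,Z_{2^k})$ and $R_{-1}=r_d(\varnothing)$. Let $\mu_k$ be the least ordinal with $\mathbf P\{R_k\le\mu_k\}\ge1/2$, and put
$$J_d=\{j\ge0:\mu_j<\mu_{j-1}\}.$$
The $\mu_k$ form a nonincreasing sequence of ordinals starting at $r_d(\varnothing)$. Hence $J_d$ is finite and $|J_d|\le\Lambda_d$.

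Define $w(t)=2\min(t,1)\,2^{-t/2}$. This function is increasing on $(0,1]$.

**Lemma 5.1.** *Let $a$ be the largest element of $J_d$ with $a\le k$, and let $b$ be the smallest with $b>k$. Then*
$$p_d(k)\le w(2^{k-a})+w(2^{k-b}),$$
*where a term is omitted if its index does not exist.*

**Proof.** If $a=k$ there is nothing to prove, since $w(1)>1$. Otherwise $\mu_{k-1}=\mu_k$; call this ordinal $\alpha$. If $D_k>d$, then $d$ occurs in $I_k$, and so $R_k<R_{k-1}$ almost surely by Lemma 3.1. Therefore
$$p_d(k)\le\mathbf P\{R_{k-1}>\alpha\}+\mathbf P\{R_k<\alpha\}.$$

If $a$ does not exist, then $\alpha=r_d(\varnothing)$ and the first term is zero. Otherwise $\alpha=\mu_a$. The first $2^{k-1}$ examples form $2^{k-1-a}$ independent groups of size $2^a$, each of rank at most $\alpha$ with probability at least $1/2$. By Lemma 3.1(b), the first term is at most $2^{-2^{k-1-a}}\le w(2^{k-a})$.

Let $q$ be the second term, and take any $l\ge k$ with $\mu_l=\alpha$. Since $\alpha$ is countable, the definition of $\mu_l$ gives $\mathbf P\{R_l\ge\alpha\}\ge1/2$. On this event, all $2^{l-k}$ groups of size $2^k$ have rank at least $\alpha$. So $(1-q)^{2^{l-k}}\ge1/2$, and $q\le2^{k-l}\ln2$.

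If $b$ does not exist, let $l\to\infty$ to get $q=0$. Otherwise take $l=b-1$, and note that $2t\ln2\le w(t)$ for $t\le1/2$. ∎

### 5.2 Collecting the steps

**Proof of Theorem 1.2.** For $d<d^*$, let $K_d=\{0,1,2,\dots\}$. For $d\ge d^*$, let
$$K_d=\{\min(j,j^*):j\in J_d\},\qquad j^*=\max J_{d^*},$$
with $K_d=\varnothing$ if $J_{d^*}=\varnothing$. We claim that
$$p_d(k)\le\sum_{j\in K_d}w(2^{k-j})\qquad\text{for all }d\in\mathbb D\text{ and }k\ge0.\tag{3}$$

For $d<d^*$ this holds because $k\in K_d$. Let $d\ge d^*$. If $J_{d^*}=\varnothing$, then $p_d(k)\le p_{d^*}(k)=0$. If $J_d\subseteq[0,j^*]$, then (3) follows from Lemma 5.1.

In the remaining case $j^*\in K_d$. For $k\ge j^*$ we have $p_d(k)\le p_{d^*}(k)\le w(2^{k-j^*})$. For $k<j^*$, replacing $b$ by $\min(b,j^*)$ only increases the bound of Lemma 5.1. This proves (3).

Let $s_j=\sup\{d:j\in K_d\}$, with $\sup\varnothing=0$, and let $d_j=\min(s_j,2^j)$. Substitute (3) in (2). With $t=2^{k-j}$, the index $j$ contributes at most
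$$2^{2-k}\cdot2\min(s_j,2^k)\cdot w(t)=16\,\frac{\min(s_j,2^k)}{\max(2^j,2^k)}\,2^{-t/2}\le16\,\frac{d_j}{2^j}\,2^{-t/2}.$$
Since $2^k>n/2$ and $(\ln2)/4>1/6$, this gives the stated bound.

If $d_j\ge d$, then $j\in K_c$ for some $c\in\mathbb D$ with $c\ge d$. Suppose there is no infinite tree of width $d$. Then all such $c$ are at least $d^*$, so $j\le j^*$ and there are finitely many such $j$. Their number is at most $\sum_{c\in\mathbb D,\,c\ge d}\Lambda_c\le2\Lambda_d$. If there is an infinite tree of width $d$, then $\Lambda_d=\infty$ and nothing is claimed. ∎

## 6 Arbitrary profiles

### 6.1 Norms

We begin with the case in which it is enough to play the game along the data.

**Proof of Theorem 1.5.** A symmetric norm is monotone under domination. The sample sizes in Proposition 4.1 lie in distinct dyadic intervals, which gives the lower bound.

For the upper bound, assume $V<\infty$, and let $\mathcal U$ be the set of finite profiles of norm greater than $V$. If a tree forced $\mathcal U$, all its branches would have norm at least $\min_{u\in\mathcal U_0}\|u\|>V$, where $\mathcal U_0$ comes from Lemma 3.2. This contradicts the definition of $V$. Let $\sigma$ be the strategy of Lemma 3.3.

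Use the blocks of Section 5, and maintain a play $\pi$, initially empty. On block $I_k$ use the pattern system $g_d=\sigma(\pi,\cdot)$. Put $W_k=\lfloor D_k/2\rfloor$. If $W_k\ge1$, then $W_k$ occurs in the block, and we append its first occurrence to $\pi$ before moving to the next block.

The nonzero $W_k$ form the profile of a play that is almost surely realizable, so $\|(W_k)_k\|\le V$. By (1), $a_k\le16\,\mathbf EW_k$. Convexity of the norm finishes the proof. ∎

### 6.2 A learner that estimates its own curve

From now on we allow zeros in sequences, and ignore them when speaking of domination. We say that a play dominates a sequence if its profile does.

Fix a strategy $\sigma$. A **play in** a sequence of examples is a play of $\sigma$ whose moves are formed from those examples, with no index used twice. Order the finite lists of index tuples by their largest index, breaking ties in a fixed way. Each list then has finitely many predecessors, and we can speak of the *first* play with a given property. A finite play **extends by $d$** in the sequence if appending some $d$-tuple of unused examples gives a play.

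Let $B=3\cdot2^{16}$.

**Proposition 6.1.** *There is an absolute constant $C_0\ge2$ such that every strategy $\sigma$ has a learner with the following property. For every $P$ there is a deterministic sequence $d_1,d_2,\dots$ in $\mathbb D\cup\{0\}$ such that:*

*(a) almost surely, some play in $Z_1,Z_2,\dots$ dominates $(d_1,d_2,\dots)$;*

*(b) if $k\ge0$ and $2B^k<n\le2B^{k+1}$, then*
$$n\,e(n)\le C_0\max\Big(1,\ \max_{1\le j\le k}2^{j-k}d_j\Big).$$

**The stages.** We define recursively a procedure, *stage $k$*, for each $k\ge1$. It takes $B^k$ examples and returns a number $T_k\in\mathbb D\cup\{0\}$ and a classifier $f_k$. Put $\tau_i=\frac14-2^{-i-3}$ for $i\ge0$, so that $\tau_i$ increases from $1/8$ to $1/4$. Divide the examples into three equal parts $S^1,S^2,S^3$.

1. For each $1\le j<k$, cut $S^1$ into groups of size $B^j$ and run stage $j$ on each group. Let $t_j$ be the largest $d\in\mathbb D\cup\{0\}$ such that $T_j\ge d$ on at least a fraction $(\tau_{k-j-1}+\tau_{k-j})/2$ of the groups.

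2. Let $\pi$ be the first play in $S^2$ that dominates $(t_1,\dots,t_{k-1})$, or the empty play if there is none. For $d\in\mathbb D$, let $\pi_d$ be the first play in $S^2$ that does not extend by $d$ in $S^2$. It exists because $S^2$ is finite.

3. Define a pattern system by $g_1=0$ and
$$g_{2d}(x,x')=\big(\sigma(\pi,x),\ \sigma(\pi_d,x')\big),\qquad x,x'\in\mathcal X^d.$$
Return $T_k=\lfloor D(S^3)/4\rfloor$ and the classifier $f_k$ of Lemma 3.4 trained on $S^3$.

If $T_k\ge d$ for some $d\in\mathbb D$, then $2d$ occurs in $S^3$. Hence
$$T_k\ge d\quad\Longrightarrow\quad\text{both }\pi\text{ and }\pi_d\text{ extend by a $d$-tuple from }S^3.\tag{4}$$

Fix $P$. Let $q_j(\tau)$ be the largest $d\in\mathbb D\cup\{0\}$ with $\mathbf P\{T_j\ge d\}\ge\tau$. This is nonincreasing in $\tau$. Define
$$d_j=q_j(1/4),\qquad v^k=\big(q_1(\tau_{k-1}),\,q_2(\tau_{k-2}),\,\dots,\,q_k(\tau_0)\big).$$
These quantities are deterministic, and $v^k\ge(d_1,\dots,d_k)$ entrywise.

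**Lemma 6.2.** *For every $k\ge0$, a sample of size $B^k$ contains a play dominating $v^k$ with probability at least $1/16$.*

**Proof.** For $k=0$ the empty play suffices. Let $k\ge1$, assume the claim for $k-1$, and run stage $k$. We first show that, with probability at least $31/32$,
$$v^k_j\le t_j\le v^{k-1}_j\qquad\text{for all }j<k.\tag{5}$$

Put $i=k-j$. The event $T_j\ge v^k_j$ has probability at least $\tau_i$, and the event $T_j>v^{k-1}_j$ has probability less than $\tau_{i-1}$. So (5) holds for $j$ unless the frequency of one of these two events, among $B^i/3$ independent groups, differs from its mean by at least $2^{-i-4}$. By Chebyshev's inequality this has probability at most $384(4/B)^i$. The sum over $i\ge1$ is less than $1/32$.

Next, $S^2$ consists of $B/3$ groups of size $B^{k-1}$. By induction, it contains a play dominating $v^{k-1}$ except with probability $(15/16)^{B/3}<1/32$. Finally, $T_k\ge v^k_k$ with probability at least $\tau_0=1/8$.

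All three events therefore hold with probability at least $1/16$. Suppose they do. By the right side of (5), the search for $\pi$ in step 2 succeeds. By the left side, $\pi$ dominates the first $k-1$ entries of $v^k$. If $v^k_k\ne0$, then (4) supplies the last move. ∎

Arbitrarily long plays need not yield an infinite play. This is the reason for including the plays $\pi_d$.

**Lemma 6.3.** *Let $d\in\mathbb D$, and suppose $d_k\ge d$ for infinitely many $k$. Then almost surely every finite play in $Z_1,Z_2,\dots$ extends by $d$.*

**Proof.** Call a finite play $\rho$ *stuck* if $P^{\otimes d}\{(x,y):\sigma(\rho,x)=y\}=0$. There are countably many lists of indices, and the unused examples are independent of the used ones. Hence, almost surely, a finite play in $Z_1,Z_2,\dots$ extends by $d$ if and only if it is not stuck.

Suppose the sequence contains a stuck play with positive probability. By considering disjoint groups of examples, we see that it does so almost surely. Let $\rho$ be the first stuck play. Each of its finitely many predecessors extends by $d$. So, for all large $m$, $\rho$ is the first play in $Z_1,\dots,Z_m$ that does not extend by $d$ in that sample.

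It follows that the play $\pi_d$ of stage $k$ is stuck with probability tending to one as $k\to\infty$. Since $S^3$ is independent of $\pi_d$, implication (4) gives $\mathbf P\{T_k\ge d\}\to0$. But this probability is at least $1/4$ whenever $d_k\ge d$, a contradiction. ∎

**Proof of Proposition 6.1.** For (a), choose $k_0$ so that $d_j\le\limsup_kd_k$ for all $j>k_0$. By Lemma 6.2, applied to disjoint groups, there is almost surely a finite play dominating $(d_1,\dots,d_{k_0})$. By Lemma 6.3 it can be extended, in turn, by each nonzero $d_j$ with $j>k_0$.

For (b), call $f_j$ *good* if $\mathrm{er}(f_j)\le96\max(d_j,1)/B^j$. The event $T_j\le d_j$ has probability at least $3/4$, and on it $D(S^3)\le\max(4d_j,2)$. Lemma 3.4(b), applied conditionally on $S^1$ and $S^2$, gives
$$\mathbf E\big[\mathrm{er}(f_j)\mathbf 1_{T_j\le d_j}\big]\le24\max(d_j,1)/B^j.$$
By Markov's inequality, $f_j$ is good with probability at least $1/2$.

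We combine the stages by a standard penalized holdout. Given classifiers $h_1,h_2,\dots$ and $N$ fresh examples, let $m_l$ be the number of mistakes of $h_l$, and select an index $\hat l$ minimizing $m_l+l$. We have $\mathbf E\,\mathrm e^{-m_l}\le\exp(-N\mathrm{er}(h_l)/2)$, and so
$$\mathbf E\exp\big(N\mathrm{er}(h_{\hat l})/2-m_{\hat l}-\hat l\big)\le\sum_{l\ge1}\mathrm e^{-l}\le1.$$
Jensen's inequality and the choice of $\hat l$ now give
$$\mathbf E\,\mathrm{er}(h_{\hat l})\le2\min_l\big(\mathrm{er}(h_l)+l/N\big).\tag{6}$$

Let $2B^k<n\le2B^{k+1}$. For $i=0,\dots,k-1$, the learner runs stage $k-i$ on $2^i$ disjoint groups within the first $B^k$ examples. For $i=k$ it adds one constant classifier, which is good under the convention $d_0=0$. It lists all these classifiers in order of $i$, and selects among them using the next $B^k$ examples.

Let $I$ be the least $i$ that yields a good classifier. That classifier has position less than $2^{I+1}$ in the list, and $\mathbf P\{I\ge i\}\le2^{-2^{i-1}}$ for $i\ge1$. If $M$ is the maximum in (b), then $\max(d_{k-i},1)\le2^iM$. By (6),
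$$e(n)\le\frac{2M}{B^k}\sum_{i\ge0}\mathbf P\{I\ge i\}\big(96(2B)^i+2^{i+1}\big).$$
The series is bounded by an absolute constant, and $n\le2B^{k+1}$. ∎

### 6.3 Conclusion of the proof

In Proposition 6.1(b), one large entry $d_j$ can account for several peaks of decreasing heights. We allow for this by cutting each move into pieces in advance.

**Proof of Theorem 1.4.** The first part follows from Proposition 4.1. For the second, let $\sigma_0$ be the strategy of Lemma 3.3. For an integer $d\ge0$, let $s(d)$ be the sequence with entries
$$\Big\lfloor\frac{d}{36}\,2^{-\lfloor r/18\rfloor}\Big\rfloor,\qquad r=0,1,2,\dots,$$
with zeros deleted. Its entries are nondecreasing in $d$, and their sum is at most $d$.

Define a strategy $\sigma$ as follows. Given a tuple of length $d$, it cuts out consecutive pieces with lengths $s(d)$ and submits them in turn to $\sigma_0$, whose history consists of all earlier pieces. Leftover points are labeled zero. A realizable play of $\sigma$ with profile $v$ thus gives a realizable play of $\sigma_0$ whose profile is the concatenation $s(v_1)s(v_2)\cdots$.

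Take the learner of Proposition 6.1 for $\sigma$, and put $C=36C_0$. Suppose that on a realizable $P$ its curve has peaks $Cu$, for some $u\in\mathcal U$, at the sample sizes $n_i$. Each $n_i$ exceeds $2$, so it lies in an interval $(2B^{k_i},2B^{k_i+1}]$. Since $B<2^{18}$, at most $18$ indices share a value of $k_i$. By Proposition 6.1(b), we have $k_i\ge1$ and
$$36u_i\le2^{j_i-k_i}d_{j_i},$$
where $j_i$ is the least maximizer of $2^jd_j$ over $1\le j\le k_i$.

The sequence $j_i$ is nondecreasing, so the indices with $j_i=j$ are consecutive. Number them $r=0,1,\dots$. The $r$th has $k_i-j\ge\lfloor r/18\rfloor$, and so $u_i$ is at most the $r$th entry of $s(d_j)$. Hence $u\preceq s(d_1)s(d_2)\cdots$.

By Proposition 6.1(a), some realizable play of $\sigma$ has a profile $v$ that dominates $(d_j)$. The corresponding realizable play of $\sigma_0$ has profile
$$s(v_1)s(v_2)\cdots\ \succeq\ s(d_1)s(d_2)\cdots\ \succeq\ u.$$
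This contradicts the choice of $\sigma_0$. ∎

**Remark 6.4 (The trichotomy).** Take $\mathcal U=\{(1,2,3,\dots)\}$. If no tree forces $\mathcal U$, then Theorem 1.4 gives a learner for which $n\,e(n)$ is bounded on each realizable distribution. If a tree does force $\mathcal U$, then by skipping nodes and discarding points we obtain a tree with any prescribed widths $d_1,d_2,\dots$, and in particular an infinite VCL tree. Proposition 4.1 then gives $e(n_{j+1})\ge1/(44n_j)$ with $n_{j+1}=4d_{j+1}n_j$ as large as we wish, so the rates are arbitrarily slow.

The exponential case is contained in Theorem 1.2. The linear lower bound is Proposition 4.1 for an infinite tree of width one.

## 7 Noisy labels

In this section $C$ denotes an absolute constant that may change from line to line. Fix $P$, let $\widehat{\mathrm{er}}_n$ be the empirical error, and put
$$\Delta(h)=\mathrm{er}(h)-\inf_{\mathcal H}\mathrm{er},\qquad G_n(h)=\sqrt n\,\big(\mathrm{er}(h)-\widehat{\mathrm{er}}_n(h)\big).$$
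Let $G$ be the centered Gaussian process on $\mathcal H$ with the covariance of $G_1$. For $t\ge0$ define
$$M_n(t)=\sup_{h\in\mathcal H}\big(G_n(h)-t\Delta(h)\big),\qquad\varphi(t)=\sup_{F\subseteq\mathcal H\text{ finite}}\mathbf E\max_{h\in F}\big(G(h)-t\Delta(h)\big).$$
The function $\varphi$ is nonincreasing. It is nonnegative because $\inf\Delta=0$, and $\varphi(0)\le C\sqrt d$ by Fact A.4.

We need a Gaussian approximation whose error is summable over dyadic $n$. The method is Lindeberg's, applied to a smoothed maximum as in Chatterjee (2005).

**Lemma 7.1.** *For all $n\ge d$ and $t\ge0$, we have $|\mathbf EM_n(t)-\varphi(t)|\le C\sqrt d\,(d/n)^{1/7}$.*

**Proof.** Put $\delta=d/n$ and $\ell=d\log(\mathrm e/\delta)$. By Fact A.4, we can partition $\mathcal H$ into at most $\mathrm e^{C\ell}$ cells, the $i$th lying within distance $\delta$ of some $h_i\in\mathcal H$. Let $b_i$ be the infimum of $\Delta$ on that cell. Again by Fact A.4, the quantities $\mathbf EM_n(t)$ and $\varphi(t)$ differ from
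$$\mathbf E\max_i\big(G_n(h_i)-tb_i\big)\qquad\text{and}\qquad\mathbf E\max_i\big(G(h_i)-tb_i\big),$$
respectively, by at most $C\sqrt{d\delta}\,\log(\mathrm e/\delta)$.

Let $\beta=(d\sqrt n)^{1/3}$, so that $\beta\le\sqrt n$. Define $\Phi(z)=\beta^{-1}\log\sum_i\mathrm e^{\beta(z_i-tb_i)}$. This is within $C\ell/\beta$ of $\max_i(z_i-tb_i)$.

Let $\lambda_i(z)$ be the probability weights proportional to $\mathrm e^{\beta(z_i-tb_i)}$. The third derivative of $\Phi$ at $z$ in a direction $v$ is $\beta^2$ times the third central moment of $v$ under $\lambda(z)$. Its absolute value is therefore at most $8\beta^2\sum_i\lambda_i(z)|v_i|^3$. By Jensen's inequality, for $0\le s\le1$,
$$\lambda_i(z+sv)\le\lambda_i(z)\,\mathrm e^{\beta|v_i-\bar v|},\qquad\bar v=\sum_j\lambda_j(z)v_j.$$

The vector $(G_n(h_i))_i$ is a sum of $n$ independent terms $\xi/\sqrt n$, with $\xi$ centered and $|\xi_i|\le1$. Replace these one at a time by Gaussian terms with the same covariance, and expand $\Phi$ around the sum $z$ of the other terms. The first two orders agree in expectation. For both the bounded and the Gaussian $\xi$, we have $\mathbf E\big[|\xi_i|^3\mathrm e^{|\xi_i-\bar\xi|}\,\big|\,z\big]\le C$. As $\beta\le\sqrt n$, each replacement changes $\mathbf E\Phi$ by at most $C\beta^2n^{-3/2}$.

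The total error is at most
$$C\Big(\sqrt{d\delta}\,\log\frac{\mathrm e}\delta+\frac\ell\beta+\frac{\beta^2}{\sqrt n}\Big)\le C\sqrt d\,\delta^{1/6}\log\frac{\mathrm e}\delta\le C\sqrt d\,\delta^{1/7}.\qquad∎$$

**Proof of Theorem 1.6(a).** An empirical risk minimizer $\hat h_n$ attains the supremum in $M_n(\sqrt n)$. Using it as a candidate in $M_n(\sqrt n/2)$ gives
$$\tfrac12\sqrt n\,\Delta(\hat h_n)\le M_n(\sqrt n/2)-M_n(\sqrt n).$$
Take expectations and apply Lemma 7.1. For $d\le2^k\le n<2^{k+1}$ we obtain
$$\sqrt n\,\mathcal E(n)\le2\Big(\varphi\big(2^{(k-2)/2}\big)-\varphi\big(2^{(k+1)/2}\big)\Big)+C\sqrt d\,(d/2^k)^{1/7}.$$
Summed over $k$, the first terms telescope to at most $6\varphi(0)$, and the second terms form a geometric series. Both sums are at most $C\sqrt d$. For $2^k<d$, the trivial bound $\mathcal E(n)\le1$ contributes another $C\sqrt d$. ∎

**Proof of Theorem 1.6(b).** We apply the method of Assouad (1983) one group of points at a time. Let $X$ be uniform on a shattered set of size $d$, and choose disjoint groups of sizes $d_1,\dots,d_t$ in it. Put $\gamma_i=\frac14\sqrt{d/n_i}$. At a point $x$ of group $i$, the label equals a bit $s_x$ with probability $(1+\gamma_i)/2$. At the other points it is a fair coin. Call this distribution $P$.

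Since the set is shattered, $\mathcal H$ contains a Bayes classifier. Each point of group $i$ at which a classifier differs from $s_x$ therefore adds $\gamma_i/d$ to its excess risk.

Let $P_i$ be the same distribution with fair coins on the groups after $i$. Suppose the bits of the groups before $i$ have been chosen. Flipping one bit of group $i$ changes $P_i^{\otimes n_i}$ by at most $3n_i\gamma_i^2/d=3/16$ in relative entropy. By Pinsker's inequality, the change is less than $1/3$ in total variation. Averaging over the bits of group $i$, we can choose them so that the learner, given $n_i$ examples from $P_i$, gets an expected fraction at least $1/3$ of them wrong.

Whatever the later bits are, the relative entropy of $P^{\otimes n_i}$ with respect to $P_i^{\otimes n_i}$ is at most
$$n_i\sum_{j>i}\frac{d_j\gamma_j^2}d=\frac{n_i}{16}\sum_{j>i}\frac{d_j}{n_j}\le\frac1{48}.$$
Their total variation distance is thus less than $2/15$. Under $P$, the expected fraction is at least $1/5$, and $\mathcal E(n_i)\ge d_i\gamma_i/(5d)=d_i/(20\sqrt{dn_i})$. ∎

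## Appendix A. Mathematical background

Analytic sets are universally measurable, and compositions of universally measurable maps are universally measurable. We also use the following results.

**Fact A.1** (Bousquet et al., 2021, Theorem B.1 and Lemmas B.7 and B.10 of the arXiv version). Consider an infinite game in which, in each round, an adversary chooses from a Polish space and then a learner chooses from a countable set. Suppose the set of plays won by the learner is coanalytic, and each such play has a finite initial segment all of whose continuations are won by the learner. Then either the adversary has a winning strategy, or the learner has a universally measurable winning strategy.

In the second case the initial position has countable value. Here a position has value $-1$ if all its continuations are won by the learner. Its value exceeds an ordinal $\kappa$ if and only if the adversary has a move after which every reply leaves value at least $\kappa$.

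**Fact A.2** (Higman, 1952). Finite sequences of positive integers are well-quasi-ordered by $\preceq$. So is the product of this order with the usual order on the nonnegative integers. In particular, every subset $A$ of the product has a finite subset $A_0$ such that each element of $A$ lies above an element of $A_0$.

**Fact A.3** (Haussler, Littlestone and Warmuth, 1994). If $F\subseteq\{0,1\}^m$ has VC dimension at most $v$, then the subgraph of the cube induced by $F$ has an orientation with all out-degrees at most $v$.

**Fact A.4.** In the notation of Section 7, let $0<\delta\le1$ and $\ell=d\log(\mathrm e/\delta)$, and give $\mathcal H$ the pseudometric $\rho(h,h')=P\{h\ne h'\}$. Then $\mathcal H$ is covered by at most $\mathrm e^{C\ell}$ balls of radius $\delta$ (Haussler, 1995). Combined with Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), this gives
$$\mathbf E\sup_{\rho(h,h')\le\delta}|G_n(h)-G_n(h')|\le C\big(\sqrt{\delta\ell}+\ell/\sqrt n\big).$$
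By the entropy bound of Dudley (1967), the corresponding expectation for $G$, over any finite subset of $\mathcal H$, is at most $C\sqrt{\delta\ell}$.
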